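\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setY}{\mathcal{Y}}
\DeclareMathOperator{\vdm}{vdm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sr}{sr}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{On the limits of separation of variables in bivariate Vandermonde determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Vandermonde determinant of a Hadamard product $P(x)\circ Q(y)$ on an $m\times n$ grid is known to separate for staircase matrices containing $mn+m+n-1$ arbitrary polynomials. We prove that this number is optimal among all families that depend affinely on independent arbitrary polynomials and have a nonzero determinant. With $e$ more polynomials, some member of the family needs at least $2^e$ separated terms, and the best possible number of terms is $(1+\frac{e}{m+n-1})^e$ up to a constant factor in the base. For total degree $n$, we show that a nonzero determinant on a pattern of grid nodes separates only if some grid line carries at least $\frac n2+1$ nodes. For even $n$, the Padua-like points attain this bound. They form the only extremal pattern for which separation persists when the powers of $x$ and $y$ are replaced by arbitrary polynomials.
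\end{abstract}
\end{frontmatter}

\section{Introduction}
Our starting point is a factorization theorem of De Marchi and Usevich \cite{DU14}, which settled a conjecture of Bos, De Marchi and Waldron \cite{BMW09} on Padua-like points. We begin by recalling these points and the factorization.

For even $n=2k$, the Padua points are
\[
\Big(\cos\frac{i\pi}{n},\ \cos\frac{j\pi}{n+1}\Big),\qquad 0\le i\le n,\quad 0\le j\le n+1,\quad i+j \text{ even}.
\]
They are unisolvent for polynomials of total degree at most $n$, and their Lebesgue constant is $O((\log n)^2)$ \cite{BCM06}. They consist of a $(k+1)\times(k+1)$ grid and a $k\times(k+1)$ grid with no common grid line. If the grid lines are allowed to move freely, we obtain the \emph{Padua-like points}. The Vandermonde determinant of these points \emph{separates}: it is a function of the abscissae times a function of the ordinates.

The reason is a formula for a single $m\times n$ grid $\setX\times\setY$,
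\begin{equation}\label{eq:DU}
\vdm(\setX\times\setY,P\circ Q)=\pm\prod_{j=1}^n\vdm(\setX,P_{:,j})\prod_{i=1}^m\vdm(\setY,Q_{i,:}).
\end{equation}
It was proved in \cite{DU14} for $n\in\{m,m+1\}$, when $Q(y)$ has constant columns on and below the diagonal, $P(x)$ has constant rows above it, and the repeated entries are monic of prescribed degrees. Pierro de Camargo and De Marchi \cite{CM15} extended it to arbitrary functions and to rectangular grids. At the other extreme, when no entries are repeated, Brown \cite{Bro25} expanded the determinant as a sum of separated terms indexed by pairs of standard Young tableaux. These works give formulas, and we ask about the converse direction. Can the variables separate with less structure in the basis, or with less structure in the nodes? If not, how many separated terms are needed?

For the basis, we consider all families of pairs $(P,Q)$ that depend affinely on independent arbitrary polynomials and whose determinant is not identically zero. No pattern of entries and no form of the factors is prescribed. We show that a separating family has at most $mn+m+n-1$ arbitrary polynomials, which is exactly the number in the staircase pattern behind \eqref{eq:DU}. We also determine the growth of the number of terms beyond this threshold, up to a constant factor in the base (Proposition~\ref{prop:main}).

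For the nodes, we consider any pattern in a grid whose determinant of total degree $n$ is nonzero. We show that separation forces the nodes onto $n+1$ grid lines, and we give a lower bound on the number of terms that is exponential in the number of further lines needed (Proposition~\ref{prop:total}). For even $n$, it follows that the Padua-like points have the least possible maximal number of nodes on a grid line. Among the patterns that separate for arbitrary univariate bases, this property characterizes them (Proposition~\ref{prop:padua}).

Two ideas in the proofs are borrowed. The passage to a ``leading diagonal'' of a coefficient matrix is due to Forbes, Shpilka, Tzameret and Wigderson \cite[Section 6.5]{FSTW16}, who applied it to the multiples of a polynomial. The degeneration of orthogonality relations along antidiagonals was used by Conca and Welker \cite[Section 5]{CW19} to study the ideals of these relations.

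\section{Notation}
We write $[m]=\{1,\dots,m\}$, and $\bbR^{m\times n}[x]$ for the real $m\times n$ polynomial matrices. As in \cite{DU14}, $P\circ Q$ is the entrywise product, and $\vdm(\calA,\calB)$ is the determinant of the values of the functions $\calB$ at the points $\calA$, defined up to sign. A polynomial matrix stands for the list of its entries. The coordinates $\setX=\{x_i\}$ and $\setY=\{y_j\}$ are independent variables.

Let $F(u;v)$ be a real polynomial in two groups of variables. Its \emph{separation rank} $\sr(F)$ is the least number of terms in a representation $F=\sum_l f_l(u)g_l(v)$. It equals the rank of the coefficient matrix of $F$, whose rows and columns are indexed by the monomials in $u$ and in $v$. Thus a nonzero $F$ separates if and only if $\sr(F)=1$. We use the following elementary facts.

\begin{itemize}
\item[(S1)] Polynomial substitutions within each group of variables do not increase $\sr(F)$. This includes fixing some variables. Allowing rational $f_l,g_l$ does not change $\sr(F)$, because the row space of the coefficient matrix is spanned by the polynomials $F(u;\cdot)$ with $u$ in any dense set.

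\item[(S2)] Give each variable $z$ an integer weight $w_z$. The \emph{initial form} of $F\neq0$ is the sum of its terms of least weight $w$. It is the limit of $\varepsilon^{-w}F$ under the scaling $z\mapsto\varepsilon^{w_z}z$ as $\varepsilon\to0^+$. Hence its separation rank is at most $\sr(F)$. If $F$ vanishes on a set invariant under this scaling, then so does its initial form.

\item[(S3)] Let $F=\sum_\gamma \xi^{\alpha_\gamma}\eta^{\beta_\gamma}G_\gamma$, where $\xi$ and $\eta$ are lists of variables from the first and the second group that do not occur in the $G_\gamma$. If the $\alpha_\gamma$ are pairwise distinct and the $\beta_\gamma$ are pairwise distinct, then the coefficient matrix is block diagonal, so $\sr(F)=\sum_\gamma\sr(G_\gamma)$.

\item[(S4)] In a polynomial $D(x_i,u_{i\alpha};y_j,v_{j\beta})$, with $\alpha,\beta\ge1$, substitute $u_{i\alpha}=\varphi_\alpha(x_i)$ and $v_{j\beta}=\psi_\beta(y_j)$. The maximum of the resulting separation rank over all polynomials $\varphi_\alpha,\psi_\beta$ equals $\sr(D)$. Indeed, the choice $\varphi_\alpha=x^{K^\alpha}$, $\psi_\beta=y^{K^\beta}$ with $K>\deg D$ sends distinct monomials to distinct monomials.
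\end{itemize}

\section{Vandermonde determinants whose variables do not separate}
\subsection{The main result}
A \emph{family with $r+s$ arbitrary polynomials} is the set of all pairs
\begin{equation}\label{eq:family}
P(x)=P_0(x)+\sum_{\alpha=1}^r\varphi_\alpha(x)P_\alpha(x),\qquad
Q(y)=Q_0(y)+\sum_{\beta=1}^s\psi_\beta(y)Q_\beta(y),
\end{equation}
where $\varphi_\alpha$ and $\psi_\beta$ range over all polynomials, and $P_\alpha\in\bbR^{m\times n}[x]$, $Q_\beta\in\bbR^{m\times n}[y]$ are fixed. To exclude redundant parameters, we require $P_1,\dots,P_r$ to be linearly independent over the rational functions $\bbR(x)$, and $Q_1,\dots,Q_s$ over $\bbR(y)$. This covers every pattern of fixed, free and repeated entries, as well as linear relations among the entries.

The \emph{separation rank of the family} is the maximum of $\sr(\vdm(\setX\times\setY,P\circ Q))$ over its members. The family is \emph{nondegenerate} if this number is not zero. Note that
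\[
r+s\le 2mn=(mn+m+n-1)+(m-1)(n-1).
\]

\begin{proposition}\label{prop:main}
Let $m,n\ge1$ and $0\le e\le(m-1)(n-1)$ be integers, and put $\theta=1+\frac{e}{m+n-1}$. Let $\rho_{m,n}(e)$ be the least separation rank of a nondegenerate family with $mn+m+n-1+e$ arbitrary polynomials. Then
\begin{equation}\label{eq:main}
\max\{2,\theta/3\}^{e}\ \le\ \rho_{m,n}(e)\ \le\ (192\,\theta)^{e}.
\end{equation}
In particular, the largest number of arbitrary polynomials in a nondegenerate family whose determinants all separate is exactly $mn+m+n-1$.
\end{proposition}

The lower bound uses just one property of the determinant, namely that it vanishes when some of its columns are dependent. We first bound the separation rank of every polynomial with this property.

Let $\Gamma\subseteq[m]\times[n]$, and let $A\in\bbR^{m\times t}$ and $B\in\bbR^{n\times t}$ have rows $a_i$ and $b_j$. For $c\in(\bbR\setminus\{0\})^t$ put
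\[
\pi_{ij}=\big(A\diag(c)B^\top\big)_{ij}.
\]
We call $A$ \emph{$\Gamma$-regular} if, for each $j$, the rows $a_i$ with $(i,j)\in\Gamma$ are linearly independent. For such $A$ and fixed $c$, the linear map
\begin{equation}\label{eq:onto}
B\longmapsto(\pi_{ij})_{(i,j)\in\Gamma}
\end{equation}
is onto, and its kernel depends continuously on $A$.

We call a polynomial $F(A;B)$ \emph{$\Gamma$-null} if it vanishes whenever $A$ is $\Gamma$-regular and, for some such $c$, $\pi_{ij}=0$ for all $(i,j)\in\Gamma$. By continuity of the kernel, it suffices to check this for a dense set of $\Gamma$-regular matrices $A$.

Finally, let $d_\nu$ be the number of cells of $\Gamma$ on the antidiagonal $i+j=\nu$, and put
\[
\Phi(\Gamma,t)=\min\Big\{\prod_\nu k_\nu!\ :\ k_\nu\in\{0,1,\dots,d_\nu\},\ \sum_\nu k_\nu=t\Big\},\qquad\min\emptyset=\infty .
\]

\begin{lemma}\label{lem:null}
Every nonzero $\Gamma$-null polynomial $F(A;B)$ satisfies $\sr(F)\ge\Phi(\Gamma,t)$.
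\end{lemma}

\begin{proof}
We use induction on $t$, for all $\Gamma$ at once. Let $h$ be the number of antidiagonals that meet $\Gamma$. If $t\le h$, then $\Phi(\Gamma,t)=1$ and there is nothing to prove. Let $t>h$. Since $F\ne0$, the set $\Gamma$ is not empty. Let $\nu$ be the largest value of $i+j$ on $\Gamma$, and let $M\subseteq\Gamma$ be the set of cells with $i+j=\nu$. No two cells of $M$ share a row or a column.

Split off the last columns, $A=[A'\ \xi]$ and $B=[B'\ \eta]$. From now on $\pi_{ij}$ refers to $A'$, $B'$ and a vector $c\in(\bbR\setminus\{0\})^{t-1}$. Each column of $\Gamma$ has at most $h\le t-1$ cells, so the $\Gamma$-regular matrices $A'$ are dense.

\smallskip
\emph{Step 1: reduction to one antidiagonal.}
The set on which $F$ is required to vanish is invariant under scaling of $\eta$. By (S2), we may assume that $F$ is homogeneous in $\eta$. Give $\xi_i$ the weight $\nu-i$, give $\eta_j$ the weight $-j$, and give all other variables the weight $0$. We claim that the initial form $F_0$ of $F$ vanishes whenever $A'$ is $\Gamma$-regular and, for some $c$,
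\begin{equation}\label{eq:star}
\pi_{ij}=-\xi_i\eta_j\ \text{ on } M,\qquad \pi_{ij}=0\ \text{ on }\Gamma\setminus M.
\end{equation}
Indeed, since \eqref{eq:onto} is onto, there are matrices $B'(\varepsilon)$, tending to $B'$ as $\varepsilon\to0^+$, for which $\pi_{ij}=-\varepsilon^{\nu-i-j}\xi_i\eta_j$ on all of $\Gamma$. Append the column $(\varepsilon^{\nu-i}\xi_i)_i$ to $A'$, the column $(\varepsilon^{-j}\eta_j)_j$ to $B'(\varepsilon)$, and the entry $1$ to $c$. The first matrix remains $\Gamma$-regular, so $F$ vanishes at the resulting pair. Dividing by the lowest power of $\varepsilon$ and passing to the limit proves the claim.

\smallskip
\emph{Step 2: a block diagonal form.}
The conditions \eqref{eq:star} are invariant under $(\xi_i,\eta_j)\mapsto(\varepsilon\xi_i,\varepsilon^{-1}\eta_j)$ for each single cell $(i,j)\in M$. They are also invariant under scaling of each $\xi_i$ or $\eta_j$ that does not occur in them. Take initial forms for all these scalings in turn. We obtain a nonzero polynomial $F_1$ with the same vanishing property as $F_0$ and with $\sr(F_1)\le\sr(F)$.

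All monomials of $F_1$ have the same degree in each $\xi_i$ or $\eta_j$ absent from \eqref{eq:star}. They also have the same difference $\deg_{\xi_i}-\deg_{\eta_j}$ for each $(i,j)\in M$, and the same total degree in $\eta$. Group them according to the vector $\gamma=(\deg_{\eta_j})_{(i,j)\in M}$. This gives
\[
F_1=\sum_{\gamma\in E}\xi^{\alpha_\gamma}\eta^{\beta_\gamma}G_\gamma(A';B'),\qquad G_\gamma\ne0,
\]
where $E\subset\mathbb{Z}_{\ge0}^M$ is a finite set on which the sum of the coordinates is constant. The $\alpha_\gamma$ are pairwise distinct, and so are the $\beta_\gamma$. By (S3),
\begin{equation}\label{eq:sum}
\sr(F)\ge\sum_{\gamma\in E}\sr(G_\gamma).
\end{equation}
Now set $\eta_j=-\pi_{ij}$ for $(i,j)\in M$, and set all other entries of $\xi$ and $\eta$ to $1$. We find that
\begin{equation}\label{eq:syz}
\sum_{\gamma\in E}G_\gamma(A';B')\prod_{\mu\in M}\pi_\mu^{\gamma_\mu}=0
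\end{equation}
whenever $A'$ is $\Gamma$-regular and $\pi=0$ on $\Gamma\setminus M$.

\smallskip
\emph{Step 3: the blocks at the vertices.}
Let $\delta\le|M|-1$ be the dimension of the convex hull of $E$. This polytope has at least $\delta+1$ vertices. Fix a vertex $\gamma$, and let $V$ be the linear span of $E-\gamma$, so that $\dim V=\delta$.

Some linear functional on $V$ is positive at $\gamma'-\gamma$ for all $\gamma'\in E\setminus\{\gamma\}$. The coordinate functionals span $V^*$ and sum to zero on $V$, so every functional is a nonnegative combination of them. By Carath\'eodory's theorem for cones, at most $\delta$ of them are needed. Hence there are $H\subseteq M$ with $|H|\le\delta$ and numbers $w_\mu>0$ such that
\begin{equation}\label{eq:vertex}
\sum_{\mu\in H}w_\mu(\gamma'_\mu-\gamma_\mu)>0\qquad\text{for all }\gamma'\in E\setminus\{\gamma\}.
\end{equation}

We claim that $G_\gamma$ is $\Gamma'$-null for $\Gamma'=(\Gamma\setminus M)\cup H$. Let $\pi=0$ on $\Gamma'$. By density, we may assume that $A'$ is $\Gamma$-regular and then, as \eqref{eq:onto} is onto, that $\pi_\mu\ne0$ for all $\mu\in M\setminus H$. Choose $B'(\varepsilon)\to B'$ so that $\pi_\mu=\varepsilon^{w_\mu}$ for $\mu\in H$, while the other values of $\pi$ on $\Gamma$ are unchanged. By \eqref{eq:vertex}, the term of \eqref{eq:syz} indexed by $\gamma$ carries a strictly lower power of $\varepsilon$ than the others. Letting $\varepsilon\to0^+$ gives $G_\gamma(A';B')=0$, as claimed.

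\smallskip
\emph{Step 4: counting.}
By induction, $\sr(G_\gamma)\ge\Phi(\Gamma',t-1)$, and in particular the latter is finite. A minimizing sequence for it has $k_\nu\le|H|\le\delta<d_\nu$. Increasing $k_\nu$ by one gives an admissible sequence for $\Phi(\Gamma,t)$ and multiplies the product by at most $\delta+1$. Therefore
\[
\sr(G_\gamma)\ge\frac{\Phi(\Gamma,t)}{\delta+1}.
\]
This holds for at least $\delta+1$ vertices $\gamma$, so \eqref{eq:sum} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:main}]
Put $h=m+n-1$ and $t=r+s-mn=h+e$. In $\vdm(\setX\times\setY,P\circ Q)$, replace the values $\varphi_\alpha(x_i)$ and $\psi_\beta(y_j)$ by new variables $u_{i\alpha}$ and $v_{j\beta}$. We call the result $D$ the \emph{generic determinant} of the family. It is nonzero, and by (S4) the separation rank of the family is $\sr(D)$.

The columns of this determinant are indexed by the cells $\kappa\in[m]\times[n]$. The entry in row $(i,j)$ and column $\kappa$ is $p_\kappa(i)q_\kappa(j)$, where
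\[
p_\kappa(i)=\Big(P_0(x_i)+\sum_\alpha u_{i\alpha}P_\alpha(x_i)\Big)_\kappa,\qquad
q_\kappa(j)=\Big(Q_0(y_j)+\sum_\beta v_{j\beta}Q_\beta(y_j)\Big)_\kappa .
\]
By independence, there is a set $I$ of $r$ cells such that $\det[(P_\alpha(x))_\kappa]_{\alpha\in[r],\kappa\in I}$ is a nonzero polynomial. There is a similar set $J$ of $s$ cells for $Q$. Since $|I\cap J|\ge t$, we can choose $t$ cells in $I\cap J$.

Fix numerical values of the $x_i$ and $y_j$ at which these minors do not vanish and $D$ remains a nonzero polynomial. Then the $p_\kappa(i)$ with $\kappa\in I$ are affine coordinates on the space of the $u_{i\alpha}$, and the $q_\kappa(j)$ with $\kappa\in J$ are affine coordinates on the space of the $v_{j\beta}$. Fix all these coordinates except those of the $t$ chosen cells, again keeping $D$ nonzero.

We are left with a nonzero polynomial $F(A;B)$, where the columns of $A$ and $B$ are the vectors $p_\kappa$ and $q_\kappa$ of the chosen cells. If $A\diag(c)B^\top=0$, then the $t$ chosen columns of the determinant are dependent. So $F$ is $\Gamma$-null for $\Gamma=[m]\times[n]$, which has $h$ antidiagonals. By (S1) and Lemma~\ref{lem:null},
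\[
\sr(D)\ge k_1!\cdots k_h!\qquad\text{for some integers } k_\nu\ge0 \text{ with } k_1+\dots+k_h=t.
\]
Since $k!\ge2^{k-1}$, the product is at least $2^{t-h}=2^e$. Since $k!\ge\theta^k\exp(-\theta)$ and $\theta h=t$, it is also at least $\theta^t\exp(-t)$. For $\theta\ge3$ this is at least $(\theta/3)^e$.
\end{proof}

\subsection{Sharpness}
The upper bound comes from the pattern of \cite{DU14,CM15}, with a corner block left free. A \emph{staircase family} is built from an $m\times n$ block of cells by steps of two kinds, in any order.
\begin{itemize}
\item In a \emph{column step}, the first column of the current block receives one common arbitrary polynomial in $Q$ and separate arbitrary polynomials in $P$. This column is then removed from the block.
\item In a \emph{row step}, the first row of the current block receives one common arbitrary polynomial in $P$ and separate arbitrary polynomials in $Q$. This row is then removed.
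\end{itemize}
We stop at a block of size $m'\times n'$ with $m',n'\ge1$, in which all entries of $P$ and $Q$ are separate arbitrary polynomials. The pattern of \cite{DU14} is obtained by alternating the steps down to a $1\times1$ block, and the case $m'=n'=1$ below is essentially the result of \cite{DU14,CM15}.

\begin{proposition}\label{prop:stair}
A staircase family with a final block of size $m'\times n'$ is nondegenerate and has $mn+m+n-1+(m'-1)(n'-1)$ arbitrary polynomials. Its separation rank is at most $(m')^{m'n'}$.
\end{proposition}

\begin{proof}
A step that removes $l$ cells introduces $l+1$ polynomials. The total is therefore
\[
(mn-m'n')+(m-m')+(n-n')+2m'n',
\]
which is the stated number. The family contains the tensor product basis $P_{i,j}=x^{i-1}$, $Q_{i,j}=y^{j-1}$, so it is nondegenerate.

Consider the generic determinant $D=\det[p_\kappa(i)q_\kappa(j)]$. Suppose that the first step is a column step, so that $q_\kappa=q$ for the cells $\kappa$ of the first column $C$. For all $i$ and all $j\ge2$, subtract $q(j)/q(1)$ times row $(i,1)$ from row $(i,j)$. The matrix becomes block triangular, and
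\[
D=\pm\, q(1)^m\,\det[p_\kappa(i)]_{i,\ \kappa\in C}\ \det[p_\kappa(i)\tilde q_\kappa(j)]_{(i,j):\,j\ge2,\ \kappa\notin C},
\]
where $\tilde q_\kappa(j)=q_\kappa(j)-q_\kappa(1)q(j)/q(1)$. Equal vectors $q_\kappa$ give equal vectors $\tilde q_\kappa$, so the last determinant has the staircase form on the smaller block. A row step is symmetric.

We can continue in this way. The pivots are nonzero, because each entry of a current vector is its original variable plus a rational function of variables belonging to removed nodes or removed polynomials. Thus $D$ is a product of a rational function of $u$, a rational function of $v$, and a determinant of the same form for the final block. The latter is linear in each of $m'n'$ vectors $p_\kappa$ of length $m'$. Expanding it in their entries gives at most $(m')^{m'n'}$ separated terms, and (S1) applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:main}]
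For $e=0$ take $m'=n'=1$. Let $e\ge1$ and, by symmetry, $2\le m\le n$. Put
\[
n'=\min\{n,e+1\},\qquad m'=1+\Big\lceil\frac{e}{n'-1}\Big\rceil .
\]
Then $2\le m'\le\min\{m,n'\}$ and $e\le(m'-1)(n'-1)\le e+n'-2\le2e$. Take a staircase family with this final block, and fix $(m'-1)(n'-1)-e$ of its polynomials at their values in the tensor product basis. The resulting family is nondegenerate, has the required number of arbitrary polynomials, and has separation rank at most $(m')^{m'n'}$.

We have $m'n'\le e+3(n'-1)$ and $m'\le2^{m'-1}$. Also $m'\le2+e/(n-1)\le3\theta$, because $m+n-1\le3(n-1)$. Hence
\[
(m')^{m'n'}\le(3\theta)^e\,2^{3(m'-1)(n'-1)}\le(192\,\theta)^e.\qedhere
\]
\end{proof}

\subsection{Discussion}
We have not optimized the constants in \eqref{eq:main}. By \cite[Theorem 3.6]{Bro25}, the determinant of the final block is a bilinear form in functions of the $p_\kappa$ and functions of the $q_\kappa$, whose size is the number of standard tableaux of shape $m'\times n'$. For a $2\times(e+1)$ block this is a Catalan number. Therefore
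\[
2^e\le\rho_{m,n}(e)\le\frac1{e+2}\binom{2e+2}{e+1}\le4^e\qquad\text{for } m,n\ge2,\ e<\max\{m,n\}.
\]
In particular, $\rho_{m,n}(1)=2$. We do not know whether the Catalan number is the exact value in this range.

Lemma~\ref{lem:null} is attained when $\Gamma$ is one antidiagonal with $t$ cells, by the determinant with entries $A_{i,l}B_{j,l}$, $(i,j)\in\Gamma$, $l\in[t]$. For this $\Gamma$ the lemma implies that a nonzero polynomial vanishing on all singular $t\times t$ matrices has at least $t!$ monomials. This is a case of a theorem of Draisma, Kahle and Wiersig \cite{DKW21}.

It is essential that Proposition~\ref{prop:main} counts arbitrary polynomials in a family. A single pair $(P,Q)$ can separate although its entries satisfy no linear relation. To see this, take $mn$ distinct numbers $c_\kappa$, put $\omega(x)=\prod_\kappa(x-c_\kappa)$, and let $P$ have the entry $\omega(x)/(x-c_\kappa)$ in the cell $\kappa$. Write $g_\kappa(y)$ for the entries of $Q$. With $\chi(z)=\prod_l(z-x_l)$ and $\chi_i(z)=\chi(z)/(z-x_i)$, we have
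\[
\frac1{x_i-c_\kappa}=-\frac{\chi_i(c_\kappa)}{\chi(c_\kappa)}.
\]
Passing from the $\chi_i$ to monomials, as in the usual evaluation of Cauchy's determinant, gives
\[
\vdm(\setX\times\setY,P\circ Q)=\pm\prod_{i<l}(x_i-x_l)^n\prod_i\omega(x_i)^{n-1}\cdot\det\big[c_\kappa^{\,i-1}g_\kappa(y_j)\big]_{(i,j),\kappa}.
\]
This separates for every $Q$, and it is nonzero when $g_\kappa(y_j)$ is close to $c_\kappa^{m(j-1)}$. So both $P$ and $Q$ can have linearly independent entries. The corresponding family has only $mn$ arbitrary polynomials.

\section{Application to Padua and Padua-like points}
\subsection{Main definitions}
From now on $n$ is the degree, $N=(n+1)(n+2)/2$, and
\[
\calB_n=\{x^\alpha y^\beta:\ \alpha,\beta\ge0,\ \alpha+\beta\le n\}.
\]
A \emph{pattern} is a finite set $\Gamma$ of pairs $(i,j)$, and its nodes are $\calA_\Gamma=\{(x_i,y_j):(i,j)\in\Gamma\}$. A \emph{line} of $\Gamma$ consists of all its nodes with a given $i$, or with a given $j$. A $p\times p'$ \emph{grid} in $\Gamma$ is a subset $I\times J$ with $|I|=p\ge1$ and $|J|=p'\ge1$.

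Let $\tau(\Gamma)$ be the least number of lines that cover $\Gamma$. By K\H{o}nig's theorem, it is also the largest number of nodes no two of which lie on a common line.

For $n=2k$, we call $\Gamma$ \emph{Padua-like} if it is the union of a $(k+1)\times(k+1)$ grid and a $k\times(k+1)$ or $(k+1)\times k$ grid, with no line meeting both. Such a pattern has $\tau(\Gamma)=n+1$ and at most $\frac n2+1$ nodes on each line.

\subsection{Vandermonde determinant for arbitrary patterns}
The next bound concerns the monomial basis itself, with no arbitrary polynomials.

\begin{proposition}\label{prop:total}
Let $\Gamma$ be a pattern with $N$ nodes such that $\vdm(\calA_\Gamma,\calB_n)$ is not identically zero. Then, for every integer $q\ge1$,
\[
\sr\big(\vdm(\calA_\Gamma,\calB_n)\big)\ge(q+1)^{\tau(\Gamma)-q(n+1)}.
\]
In particular, if the determinant separates, then $n+1$ lines cover $\Gamma$.
\end{proposition}

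\noindent{\bf Remark}. For $q=1$, the claim in the proof combines leading diagonals \cite{FSTW16} with the induction showing that a translate of a sparse polynomial has a monomial of small support (see \cite{For15}).

\begin{proof}
Let $\Lambda\subset\bbR^2$ be the union of the $q$ straight lines $x=ly$, $l\in[q]$. We claim the following for all integers $t,b\ge0$. If a nonzero polynomial $F(x_1,\dots,x_t;y_1,\dots,y_t)$ vanishes whenever more than $b$ of the points $(x_i,y_i)$ lie on $\Lambda$, then $\sr(F)\ge(q+1)^{t-b}$.

We use induction on $t$, the case $t\le b$ being trivial. Since $\Lambda$ is invariant under dilations, (S2) lets us assume that $F$ is homogeneous in $(x_t,y_t)$:
\[
F=\sum_{\gamma\in E}x_t^{\gamma}y_t^{d-\gamma}G_\gamma,\qquad G_\gamma\ne0 .
\]
By (S3), $\sr(F)=\sum_\gamma\sr(G_\gamma)$. Each $G_\gamma$ satisfies the hypothesis for $(t-1,b)$, so the claim follows if $|E|\ge q+1$.

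Let $|E|\le q$, and suppose that at least $b$ of the first $t-1$ points lie on $\Lambda$. Taking $(x_t,y_t)=(l,1)$ gives $\sum_\gamma l^\gamma G_\gamma=0$ for all $l\in[q]$. By Descartes' rule of signs, a nonzero polynomial with at most $q$ terms has at most $q-1$ positive zeros. Hence all $G_\gamma$ vanish at such points. This is impossible for $b=0$. For $b\ge1$ it says that each $G_\gamma$ satisfies the hypothesis for $(t-1,b-1)$, and the claim follows again.

Now let $t=\tau(\Gamma)$. After relabelling, $\Gamma$ contains $(1,1),\dots,(t,t)$. Fix the other coordinates so that the determinant remains a nonzero polynomial. If more than $q(n+1)$ of these $t$ nodes lie on $\Lambda$, then $n+2$ of them are collinear, and their rows are dependent. The claim with $b=q(n+1)$ and (S1) finish the proof.
\end{proof}

If no line has more than $\Delta$ nodes, then $\tau(\Gamma)\ge N/\Delta$. Taking $q=1$ gives the following.

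\begin{corollary}\label{cor:lines}
Let $\Gamma$ be as in Proposition~\ref{prop:total}, with at most $\Delta$ nodes on each line. Then
\[
\sr\big(\vdm(\calA_\Gamma,\calB_n)\big)\ge2^{(n+1)(n+2-2\Delta)/(2\Delta)}.
\]
Thus separation requires $\Delta\ge\frac n2+1$. For even $n$, Padua-like patterns attain this value.
\end{corollary}

The last assertion is the factorization of \cite{BMW09,DU14}. By contrast, if $\Delta\le\lambda n$ for a fixed $\lambda<\frac12$, the number of terms is at least exponential in $n$.

\subsection{A characterization of Padua-like points}
We turn to the case of equality in Corollary~\ref{cor:lines}. For polynomials $\varphi_0,\dots,\varphi_n$ and $\psi_0,\dots,\psi_n$, put
\[
\calB_n(\varphi,\psi)=\{\varphi_\alpha(x)\psi_\beta(y):\ \alpha+\beta\le n\}.
\]

\begin{proposition}\label{prop:padua}
Let $n=2k\ge2$, and let $\Gamma$ be a pattern with $N$ nodes and at most $k+1$ nodes on each line. The following are equivalent.
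\begin{itemize}
\item[(i)] The determinant $\vdm(\calA_\Gamma,\calB_n(\varphi,\psi))$ has separation rank at most one for all $\varphi,\psi$, and it is not identically zero for some $\varphi,\psi$.
\item[(ii)] The pattern $\Gamma$ is Padua-like.
\end{itemize}
\end{proposition}

We use the following theorem of Lov\'asz, Saks and Schrijver \cite{LSS89}. Let $t\ge1$, and suppose that a finite graph has no complete bipartite subgraph $K_{p,p'}$ with $p,p'\ge1$ and $p+p'=t+1$. Then its vertices can be assigned vectors in $\bbR^t$ so that adjacent vertices have orthogonal vectors and any $t$ or fewer of the vectors are linearly independent. (The theorem is stated there in terms of the connectivity of the complementary graph; see \cite[Lemma 2.1]{CW19}. It is trivial for graphs with at most $t$ vertices.)

\begin{lemma}\label{lem:grid}
Let $A$ and $B$ be matrices of variables with $t\ge1$ columns and with rows $a_i$ and $b_j$. Suppose that a nonzero polynomial $f(A)g(B)$ vanishes whenever $a_i\perp b_j$ for all $(i,j)$ in a pattern $\Gamma$. Then $\Gamma$ contains a $p\times p'$ grid with $p+p'=t+1$.
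\end{lemma}

\begin{proof}
Suppose not, and view $\Gamma$ as a bipartite graph. The theorem gives a pair $(A^0,B^0)$ that satisfies the orthogonality relations, with any $t$ or fewer rows independent. Each line of $\Gamma$ has fewer than $t$ nodes, so the vectors of the neighbours of any vertex are independent. This remains true near $(A^0,B^0)$, and there the orthogonal complements of these vectors vary continuously.

Choose $A^1$ close to $A^0$ with $f(A^1)\ne0$. Project each row of $B^0$ onto the orthogonal complement of its neighbours in $A^1$. This gives $B^1$ close to $B^0$ such that $(A^1,B^1)$ satisfies the relations. Next choose $B^2$ close to $B^1$ with $g(B^2)\ne0$, and project the rows of $A^1$ in the same way to obtain $A^2$. If $B^2$ is close enough to $B^1$, then $f(A^2)\ne0$. So $(A^2,B^2)$ satisfies the relations and $f(A^2)g(B^2)\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:padua}]
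By (S4), condition (i) says that $\sr(D)=1$, where
\[
D=\det[u_{i\alpha}v_{j\beta}]_{(i,j)\in\Gamma,\ \alpha+\beta\le n}.
\]

We first carry over the reduction of \cite{BMW09,DU14} to this setting. Suppose that $\Gamma=\Gamma_0\cup\Gamma_1$, where $\Gamma_0=I_0\times J_0$ is a $(k+1)\times(k+1)$ grid and no line meets both parts. Put
\[
U_0=[u_{i\alpha}]_{i\in I_0,\,0\le\alpha\le k},\qquad V_0=[v_{j\beta}]_{j\in J_0,\,0\le\beta\le k}.
\]
For $\alpha\le k$ let $\tilde u_{i\alpha}=u_{i\alpha}$. For $\alpha>k$ let $\tilde u_{i\alpha}=u_{i\alpha}-\sum_{\gamma\le k}\lambda_{\gamma\alpha}u_{i\gamma}$, with coefficients chosen so that $\tilde u_{i\alpha}=0$ for $i\in I_0$. These coefficients are rational functions of the $u_{i\gamma}$ with $i\in I_0$, with denominator $\det U_0$. Define $\tilde v_{j\beta}$ likewise.

Replacing $u,v$ by $\tilde u,\tilde v$ is a unitriangular operation on the columns of $D$. It makes the matrix block triangular, and
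\begin{equation}\label{eq:reduce}
D=\pm(\det U_0\det V_0)^{k+1}D_1,\qquad D_1=\det[\tilde u_{i\alpha}\tilde v_{j\beta}]_{(i,j)\in\Gamma_1,\ (\alpha,\beta)\in T},
\end{equation}
where $T=\{(\alpha,\beta):\alpha+\beta\le n,\ \max\{\alpha,\beta\}>k\}$.

Assume (ii). By symmetry, we may take $\Gamma_1$ to be a $k\times(k+1)$ grid. For $0\le\beta<k$, exactly $k-\beta$ columns of $D_1$ share the factor $\tilde v_{j\beta}$. For $0\le\alpha<k$, exactly $k-\alpha$ columns share the factor $\tilde u_{i\alpha}$. These groups partition the columns. Hence $D_1$ is a specialization of the generic determinant of the alternating $k\times(k+1)$ staircase family with a $1\times1$ final block. By Proposition~\ref{prop:stair}, \eqref{eq:reduce} and (S1), we have $\sr(D)\le1$. Also $D\ne0$, since the Padua points are unisolvent \cite{BCM06}. This proves (i).

Assume (i). The columns of $D$ indexed by $(\alpha,n-\alpha)$ sum to zero if
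\[
\sum_{\alpha=0}^n u_{i\alpha}v_{j,n-\alpha}=0\qquad\text{for all }(i,j)\in\Gamma .
\]
By Lemma~\ref{lem:grid} with $t=n+1$, the pattern contains a $p\times p'$ grid $\Gamma_0$ with $p+p'=2k+2$. No line has more than $k+1$ nodes, so $p=p'=k+1$, and no line through $\Gamma_0$ meets $\Gamma_1=\Gamma\setminus\Gamma_0$. Thus \eqref{eq:reduce} applies.

Fix the variables with $i\in I_0$ or $j\in J_0$ so that $U_0$ and $V_0$ are invertible and $D$ remains nonzero. On the remaining variables, $u\mapsto\tilde u$ and $v\mapsto\tilde v$ are invertible linear maps. Therefore $D_1$ is nonzero and separates as a polynomial in independent variables $\tilde u,\tilde v$.

Now fix the $\tilde u_{ik}$ and $\tilde v_{jk}$, keeping $D_1$ nonzero. The set $T$ contains the $n$ pairs $(\alpha,n-\alpha)$ with $\alpha\ne k$. By Lemma~\ref{lem:grid} with $t=n$, the pattern $\Gamma_1$ contains a $p\times p'$ grid with $p+p'=2k+1$. Necessarily $\{p,p'\}=\{k,k+1\}$. This grid has $k(k+1)=N-(k+1)^2$ nodes, so it is all of $\Gamma_1$. This proves (ii).
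\end{proof}

We note that Corollary~\ref{cor:lines} assumes separation only for $\calB_n$, whereas the uniqueness in Proposition~\ref{prop:padua} assumes it for all bases $\calB_n(\varphi,\psi)$. We do not know whether the Padua-like patterns remain the only extremal ones under the weaker assumption.

\begin{thebibliography}{FSTW16}

\bibitem[BCM$^{+}$06]{BCM06}
L.~Bos, M.~Caliari, S.~De Marchi, M.~Vianello, and Y.~Xu.
\newblock Bivariate Lagrange interpolation at the Padua points: the generating curve approach.
\newblock {\em Journal of Approximation Theory}, 143:15--25, 2006.

\bibitem[BMW09]{BMW09}
L.~Bos, S.~De Marchi, and S.~Waldron.
\newblock On the Vandermonde determinant of Padua-like points.
\newblock {\em Dolomites Research Notes on Approximation}, 2:1--15, 2009.

\bibitem[Bro25]{Bro25}
F.~Brown.
\newblock Multivariable Vandermonde determinants, amalgams of matrices and Specht modules.
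\newblock {\em Journal of Algebra}, 678:253--278, 2025. arXiv:2604.20390.

\bibitem[CM15]{CM15}
A.~Pierro de Camargo and S.~De Marchi.
\newblock A few remarks on ``On certain Vandermonde determinants whose variables separate''.
\newblock {\em Dolomites Research Notes on Approximation}, 8:1--11, 2015.

\bibitem[CW19]{CW19}
A.~Conca and V.~Welker.
\newblock Lov\'asz--Saks--Schrijver ideals and coordinate sections of determinantal varieties.
\newblock {\em Algebra \& Number Theory}, 13:455--484, 2019. arXiv:1801.07916.

\bibitem[DKW21]{DKW21}
J.~Draisma, T.~Kahle, and F.~Wiersig.
\newblock No short polynomials vanish on bounded rank matrices.
\newblock arXiv:2112.11764, 2021.

\bibitem[DU14]{DU14}
S.~De Marchi and K.~Usevich.
\newblock On certain multivariate Vandermonde determinants whose variables separate.
\newblock {\em Linear Algebra and its Applications}, 449:17--27, 2014. arXiv:1311.6455.

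\bibitem[For15]{For15}
M.~A. Forbes.
\newblock Deterministic divisibility testing via shifted partial derivatives.
\newblock In {\em 56th IEEE Symposium on Foundations of Computer Science}, 2015.

\bibitem[FSTW16]{FSTW16}
M.~A. Forbes, A.~Shpilka, I.~Tzameret, and A.~Wigderson.
\newblock Proof complexity lower bounds from algebraic circuit complexity.
\newblock arXiv:1606.05050, 2016.

\bibitem[LSS89]{LSS89}
L.~Lov\'asz, M.~Saks, and A.~Schrijver.
\newblock Orthogonal representations and connectivity of graphs.
\newblock {\em Linear Algebra and its Applications}, 114/115:439--454, 1989. Correction: 313:101--105, 2000.

\end{thebibliography}

\end{document}
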